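# Exact Fréchet Distance Queries without the Cost of Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the space needed for fast exact queries on polygonal curves under the Fréchet distance. The input consists of $n$ curves of $m$ vertices in $\mathbb R^d$, and a query curve has $k\le m$ vertices. We give real RAM data structures of $(dkmn)^{O(dk)}$ size that answer range searching, nearest neighbor, and distance queries in $(dk)^{O(1)}\log(kmn)$ time plus the output size. For such a query time, the previous exponent in the space bound was $O(d^4k^2\log(dk))$ for range searching and an unspecified polynomial in $d$ and $k$ for the other two problems. For range searching on a pointer machine, our exponent is optimal up to a constant factor: for fixed $d,k\ge2$, fixed $\varepsilon\in(0,1)$, and $n\ge m$, a query time of $O(n^{1-\varepsilon})$ plus the output size requires $\Omega(m^{k\lfloor d/2\rfloor})$ space. These results also hold for the weak Fréchet distance. The upper bounds follow from a general theorem: the sign condition that a query point realizes on $s$ polynomials of constant degree in $\omega$ variables can be located in $\omega^{O(1)}\log s$ time using $s^\omega(\omega\log s)^{O(\omega)}$ space.

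## 1 Introduction.

Let $\mathbb X_m^d$ be the set of polygonal curves in $\mathbb R^d$ with $m$ vertices. Suppose that two points traverse curves $\sigma$ and $\tau$ from start to end, continuously and without backtracking. The *Fréchet distance* $d_F(\sigma,\tau)$ is the least $r$ for which they can stay within distance $r$ of each other. Allowing backtracking gives the *weak Fréchet distance* $\hat d_F(\sigma,\tau)$. Throughout, $T$ is a set of $n$ curves in $\mathbb X_m^d$, and query curves come from $\mathbb X_k^d$, where $k$ is known in advance and $2\le k\le m$.

Cheng and Huang [14] view a query curve together with a radius as a point in $\mathbb R^{dk+1}$. The signs of $O(km^2n)$ polynomials of constant degree at this point determine which curves of $T$ lie in the query ball. Only $(kmn)^{O(dk)}$ sign condition vectors occur, and this gives their bound on the VC dimension.

Their data structures, however, are much larger than the arrangement that they search. Searching a curved arrangement directly takes time exponential in the dimension with the known methods. So they replace every monomial by a new variable and search an arrangement of hyperplanes. The query time becomes polynomial in $d$ and $k$, but the number of monomials enters the exponent of the space bound.

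We ask whether this loss is necessary. *Can the arrangement be searched in time polynomial in its dimension and logarithmic in the number of polynomials, using space close to its own worst-case size?* We show that it can. We also show that, for range searching on a pointer machine, the resulting exponent $O(dk)$ cannot be improved by more than a constant factor.

### 1.1 Previous work.

**Range searching.** A query consists of $\sigma\in\mathbb X_k^d$ and $r\ge0$, and asks for all $\tau\in T$ with $d_F(\sigma,\tau)\le r$. Cheng and Huang [14] achieve a query time of $(dk)^{O(1)}\log(kmn)$ plus the output size with $O(kmn)^{O(d^4k^2\log(dk))}$ space. Their exponent for $\hat d_F$ is $O(d^2k\log(dk))$.

For $d=2$ and a fixed radius, Afshani and Driemel [2] obtain $n(\log\log n)^{O(m^2)}$ space and $\sqrt n\log^{O(m^2)}n$ query time for query curves of polylogarithmic size. They also prove a pointer machine lower bound: query time $Q$ requires roughly $(n/Q)^2$ space, times a number of logarithmic factors that grows with $k$. The polynomial part of this bound does not grow with $d$ or $k$. Blank and Driemel [10] study the case $d=1$.

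**Nearest neighbor and distance oracle.** A nearest neighbor query asks for a curve of $T$ closest to $\sigma$. A distance oracle stores one curve and returns the distance from $\sigma$ to that curve, or to a subcurve named in the query. The exact structures in [14] have $(dk)^{O(1)}\log(kmn)$ query time and $O(kmn)^{\mathrm{poly}(d,k)}$ size. Smaller oracles are known for query segments in the plane [12].

**Point location.** Consider $s$ hypersurfaces of constant degree in $\mathbb R^\omega$. Agarwal, Aronov, Ezra, and Zahl [4] obtain $O(s^{\omega+\varepsilon})$ space and $O(\log s)$ query time for fixed $\omega$. As noted in [14], this query time hides a factor exponential in $\omega$.

For hyperplanes, Meiser [21] achieves $\omega^{O(1)}\log s$ query time. Liu [20] and Ezra, Har-Peled, Kaplan, and Sharir [16] refine his method and its space analysis. These structures extend to degree $\Delta$ by linearization, but the exponent of $s$ in their space bounds is then of order at least $\omega^\Delta$.

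### 1.2 Our results.

Our upper bounds are for the unit-cost real RAM, and space counts real numbers and pointers. Preprocessing is randomized. Queries are deterministic and exact, and no general position assumption is made.

*Point location.* For $s\ge4$ polynomials of constant degree in $\omega$ variables, we obtain $s^\omega(\omega\log s)^{O(\omega)}$ space and $\omega^{O(1)}\log s$ query time (Theorem 3.1). The hidden constants depend only on the degree. A query returns a pointer to a record for its sign condition vector; it does not distinguish the connected components that share this vector. There can be $\lfloor s/\omega\rfloor^\omega$ such records, so the exponent of $s$ is the best possible.

*Range searching, nearest neighbor, and distance oracle.* We solve all three problems, under $d_F$ or $\hat d_F$, with $(dkmn)^{O(dk)}$ space and a query time of $(dk)^{O(1)}\log(kmn)$ plus the output size (Theorems 4.1 and 4.2). The oracle supports subcurves with arbitrary endpoints.

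*Lower bound.* Fix $d,k\ge2$ and $\varepsilon\in(0,1)$, and let $n\ge m$. A pointer machine structure that answers range queries in $O(n^{1-\varepsilon}+K)$ time, where $K$ is the output size, needs $\Omega(m^{k\lfloor d/2\rfloor})$ space in the worst case (Theorem 4.3).

The main idea is to measure how alike two query points look to the polynomials. We associate with each point a linear subspace that records the cancellations among the values of the polynomials there. Points with close subspaces fit in one simple region, which we call a box. A rank argument shows that only about $s^\omega$ of these subspaces can be pairwise far apart, although there are many more monomials than variables. We search through boxes by random sampling, as in [21], and periodically merge the branches of the search that have reached close subspaces.

Several ingredients have earlier sources. Dividing each constraint by its value at the current point is standard in interior point methods (e.g. [23]). Kane, Lovett, and Moran [19] use weighted comparisons between constraints for point location. Lemma 3.2 is a version of the safe winnowing lemma of Aaronson and Drucker [1]. Lemma 3.3 is a relative of the eluder dimension bound for linear functions [22], and we combine it with entrywise powers in the manner of Alon [5].

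## 2 Background results.

The *sign condition vector* of a point for a list of polynomials is the list of their signs at that point. We write $[a]=\{1,\dots,a\}$. Logarithms are to base 2.

**Theorem 2.1 ([8]).** *A set of $s$ polynomials of degree at most $\Delta\ge2$ in $\omega$ variables has $(s\Delta)^{O(\omega)}$ realizable sign condition vectors. They can be listed in $(s\Delta)^{O(\omega)}$ time, each with a symbolically represented sample point that realizes it. The sign of a given polynomial of degree $\Delta'\ge1$ at a sample point can be found in $(\Delta\Delta')^{O(\omega)}$ time.*

**Theorem 2.2 ([11, 18]).**

*(i) The subsets of $\mathbb R^D$ defined by a fixed Boolean combination of $a\ge2$ halfspaces have VC dimension $O(aD\log a)$.*

*(ii) Consider a range space of VC dimension $v$ on a finite set $U$. With probability at least $1-\varphi$, a random sample of size $O\bigl(\frac1\varepsilon(v\log\frac2\varepsilon+\log\frac1\varphi)\bigr)$ is an $\varepsilon$-net, that is, it meets every range with more than $\varepsilon|U|$ elements.*

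**Lemma 2.1 ([7]).** *Given $N$ vectors that span $\mathbb R^D$, one can select a basis among them in which every given vector has all coefficients in $[-2,2]$. The algorithm makes $ND^{O(1)}$ comparisons between constant multiples of $D\times D$ determinants formed from the given vectors and the standard unit vectors.*

We handle zeros with a positive infinitesimal $\eta$. Let $\mathbb K=\mathbb R(\eta)$ be the field of rational functions in $\eta$, ordered by their values at sufficiently small positive reals. Any finite set of inequalities in $\mathbb K$ remains true when $\eta$ is replaced by a small enough positive real. In particular, Lemma 2.1 holds over $\mathbb K$.

For real $x$, the sign of a polynomial in $(x,\eta)$ is the sign of its lowest nonzero coefficient as a polynomial in $\eta$. We apply Theorem 2.1 to such polynomials by applying it to their coefficients.

## 3 Point location among zero sets of polynomials.

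Let $\mathcal P$ be a set of $s\ge4$ polynomials in $x\in\mathbb R^\omega$ of degree at most a constant $\Delta\ge1$. In this section, $\|\cdot\|$ is the maximum norm.

### 3.1 Forms and closeness.

A *form* is an expression $p+c\eta$, where $p$ is a real polynomial in $x$ of degree at most $\Delta$ and $c\in\mathbb R$. The forms make up a real vector space of dimension $D=\binom{\omega+\Delta}{\Delta}+1$, which is polynomial in $\omega$. Let $B_0$ be the basis that consists of $\eta$ and the forms $\mu+\eta$ for all monomials $\mu$ of degree at most $\Delta$. Define
$$H=B_0\cup\{p+\eta,\ p-\eta:p\in\mathcal P\},\qquad N=|H|,\qquad \delta=\frac1{10^4D^4}.$$
Note that $\omega+2\le D\le N\le 2s+D$. For all $h\in H$ and $x\in\mathbb R^\omega$, the value $h(x)\in\mathbb K$ is nonzero. The signs of $p(x)\pm\eta$ determine the sign of $p(x)$, so it suffices to find the signs of $H$.

Let $B=(b_1,\dots,b_D)$ be a basis chosen from $H$. For $h\in H$, write
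$$h=\sum_i c_i(h)\,b_i,\qquad t_{h,i}(x)=\frac{c_i(h)\,b_i(x)}{h(x)}.$$
Thus $\sum_i t_{h,i}(x)=1$. For a spanning set $S\subseteq H$, define
$$L_S(x)=\Bigl\{\bigl(\phi(h)/h(x)\bigr)_{h\in S}:\ \phi\text{ is an $\mathbb R$-linear map from the forms to }\mathbb K\Bigr\}.$$
This is a $D$-dimensional subspace of $\mathbb K^S$. For every basis $B\subseteq S$,
$$u\in L_S(x)\iff u_h=\sum_i t_{h,i}(x)\,u_{b_i}\ \text{ for all }h\in S.\tag{1}$$

Two points $x$ and $y$ are *$\varepsilon$-close on $S$* if every vector $u$ in either of $L_S(x)$ and $L_S(y)$ is within $\varepsilon\|u\|$ of a vector in the other. Since $2\delta+\delta^2\le3\delta$, two points that are $\delta$-close to a common point are $3\delta$-close to each other.

**Lemma 3.1.** *Let $B\subseteq S$ be a basis.*

*(i) If $\sum_i|t_{h,i}(x)-t_{h,i}(y)|\le\varepsilon$ for all $h\in S$, then $x$ and $y$ are $\varepsilon$-close on $S$.*

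*(ii) Suppose that $|t_{h,i}(x)|\le2$ for all $h\in S$ and $i\in[D]$. If $x$ and $y$ are $\varepsilon$-close on $S$ and $\varepsilon\le1/(6D)$, then $|t_{h,i}(x)-t_{h,i}(y)|\le12D\varepsilon$ for all such $h$ and $i$.*

*Proof.* For (i), use (1) to compare vectors of the two subspaces that have the same coordinates on $B$.

For (ii), fix $i$ and let $u=(t_{h,i}(x))_h$ and $v=(t_{h,i}(y))_h$. These vectors lie in $L_S(x)$ and $L_S(y)$, respectively, and they agree on $B$. Take $u'\in L_S(x)$ with $\|u'-v\|\le\varepsilon\|v\|$. Applying (1) to $u'-u$ gives $\|u'-u\|\le2D\varepsilon\|v\|$. Hence $\|u-v\|\le3D\varepsilon\|v\|\le\|v\|/2$. It follows that $\|v\|\le2\|u\|\le4$, and so $\|u-v\|\le12D\varepsilon$. ∎

### 3.2 A packing bound.

We bound the number of points that can be pairwise not $\delta$-close. This needs two elementary lemmas.

**Lemma 3.2.** *Let $Z$ be a nonempty set of at most $2^\ell$ vectors over $\mathbb K$ whose pairwise distances exceed $\alpha>0$. Let $\beta=\alpha/(2\ell+2)$. There are a vector $z\in Z$ and a set $J$ of at most $\ell$ coordinates such that every other vector of $Z$ differs from $z$ by more than $\beta$ in some coordinate of $J$.*

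*Proof.* At step $a=0,1,\dots$, we maintain $z$ and $J$ such that $|J|\le a$ and at most $2^{\ell-a}$ vectors of $Z$ lie within $\alpha/2-a\beta$ of $z$ on all coordinates of $J$. Initially, $z$ is arbitrary and $J=\emptyset$.

If no other vector is within $\beta$ of $z$ on $J$, we stop. Otherwise, take such a vector $z'$, and add to $J$ a coordinate in which $z$ and $z'$ differ by more than $\alpha$. Consider the neighborhoods of $z$ and $z'$ of radius $\alpha/2-(a+1)\beta$ on the new set $J$. They are disjoint, and both lie in the previous neighborhood of $z$. We continue with the one that contains fewer vectors of $Z$.

At step $\ell$, the radius is $\beta$ and the neighborhood contains only $z$. So the process stops by then. ∎

**Lemma 3.3.** *Let $A$ be an $M\times M$ matrix over $\mathbb K$ with entries in $[-1,1]$. If $A_{aa}=1$ for all $a$, and $|A_{ab}|\le1/(2M)$ for all $b>a$, then $M\le\operatorname{rank}(A)\cdot\log(4M+1)$.*

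*Proof.* Replacing $\eta$ by a small positive real preserves the hypotheses and does not increase the rank. So assume that $A$ is real.

Form the sums of all $2^M$ subsets of the columns. Each sum has norm at most $M$. For two different subsets, let $a$ be the least index in their symmetric difference. Their sums differ by at least $1/2$ in row $a$. Thus, within the column space, the open balls of radius $1/4$ around the sums are disjoint and lie in a ball of radius $M+1/4$. Comparing volumes gives $2^M\le(4M+1)^{\operatorname{rank}(A)}$. ∎

**Lemma 3.4.** *Let $S\subseteq H$ be spanning. If no two of $M$ points in $\mathbb R^\omega$ are $\delta$-close on $S$, then $M\le N^\omega(D\log N)^{O(\omega)}$.*

*Proof.* We first pass to the Plücker coordinates of $L_S(x)$. Fix an order on $S$. For each $D$-element subset $C\subseteq S$, let $\det C$ be the determinant of its coefficient vectors in the basis $B_0$, and put
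$$g_C(x)=\det C\cdot\prod_{h\in S\setminus C}h(x).$$
This is a polynomial in $x$ over $\mathbb K$ of degree at most $\Delta N$. The vector $g(x)=(g_C(x))_C$ is nonzero. Let $\hat g(x)=g(x)/\|g(x)\|$ and $\alpha=\delta/(4D)$.

Suppose that $\hat g(x)$ is within $\alpha$ of $\hat g(y)$ or of $-\hat g(y)$. Choose $B$ with $|\hat g_B(x)|=1$. Then $B$ is a basis. For $h\notin B$, Cramer's rule gives $t_{h,i}=\pm g_C/g_B$, where $C=(B\setminus\{b_i\})\cup\{h\}$ and the sign does not depend on the point. For $h\in B$, the function $t_{h,i}$ is constant. In both cases,
$$|t_{h,i}(x)-t_{h,i}(y)|\le\frac{2\alpha}{1-\alpha}\le4\alpha.$$
By Lemma 3.1(i), $x$ and $y$ are $\delta$-close. Consequently, the $2M$ vectors $\pm\hat g(x)$ of the given points have pairwise distances greater than $\alpha$.

Next, we order the points and construct a quadratic polynomial for each. Let $\ell=\lceil\log(2M)\rceil$ and $\beta=\alpha/(2\ell+2)$. At stage $a$, apply Lemma 3.2 to the vectors $\pm\hat g(x)$ of the points not yet chosen. It gives a set $J$ and a vector $z=\pm\hat g(x_a)$, which defines $x_a$. The set of vectors is symmetric, so we may replace $z$ by $-z$ and assume that $z_B=1$ for some coordinate $B$. Define the homogeneous quadratic
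$$Q_a(w)=w_B^2-\frac1{8\ell}\sum_{C\in J}(w_C-z_Cw_B)^2 .$$
We have $Q_a(\hat g(x_a))=1$, and $-1/2\le Q_a(w)\le1$ whenever $\|w\|\le1$.

Let $b>a$, and choose $w=\pm\hat g(x_b)$ with $w_B\ge0$. If $w_B\le1-\beta/2$, then $Q_a(w)\le1-\beta/2$. Otherwise, take $C\in J$ with $|w_C-z_C|>\beta$. Then $|w_C-z_Cw_B|>\beta/2$. In either case,
$$|Q_a(\hat g(x_b))|\le1-\frac{\beta^2}{32\ell}.$$

Let $q=\lceil32\ell^2/\beta^2\rceil$ and $A_{ab}=Q_a(\hat g(x_b))^q$. The entries above the diagonal have absolute value at most $e^{-\ell}\le1/(2M)$, so Lemma 3.3 applies to $A$.

Multiply column $b$ of $A$ by $\|g(x_b)\|^{2q}$, which does not change the rank. Row $a$ now lists the values at $x_1,\dots,x_M$ of $Q_a(g(x))^q$, a polynomial of degree at most $2q\Delta N$ in $\omega$ variables. Such polynomials span a space of dimension at most $(2q\Delta N+1)^\omega$. Since $q=(D\ell)^{O(1)}$, we get
$$M\le(2q\Delta N+1)^\omega\log(4M+1)\le N^\omega(D\ell)^{O(\omega)}.$$
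Taking logarithms gives $\ell=O(\omega\log N+\omega\log\ell)$. As $\omega\le N$, this implies $\ell=O(\omega\log N)$. Substituting this bound proves the lemma. ∎

### 3.3 Boxes and signatures.

A *box* $\Gamma$ is specified by a basis $B\subseteq H$ and by sets $I_{ij}$ for $i,j\in[D]$. Each $I_{ij}$ is a nonempty closed interval with real endpoints, or the whole line. The box consists of the points $x\in\mathbb R^\omega$ such that $b_i(x)/b_j(x)\in I_{ij}$ for all $i$ and $j$, with comparisons made in $\mathbb K$.

The box *settles* a form $h$ if there is an index $j$ with $c_j(h)\ne0$ such that the intervals
$$J_i=\frac{c_i(h)}{c_j(h)}\,I_{ij},\qquad i\in[D],$$
lie in $[-3D,3D]$, have lengths at most $1/(8D)$, and have midpoints that sum to at least $3/8$. Here $J_i=\{0\}$ if $c_i(h)=0$.

Suppose that $\Gamma$ settles $h$ with index $j$, and define
$$\rho_{h,i}(x)=\frac{c_i(h)\,b_i(x)}{c_j(h)\,b_j(x)},\qquad \rho_h(x)=\sum_i\rho_{h,i}(x).$$
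For $x\in\Gamma$ we have $\rho_{h,i}(x)\in J_i$. Therefore
$$\rho_h(x)\ge\tfrac14,\qquad h(x)=c_j(h)\,b_j(x)\,\rho_h(x),\qquad t_{h,i}(x)=\frac{\rho_{h,i}(x)}{\rho_h(x)}.\tag{2}$$
So, within a box, the signs of the basis determine the signs of all settled forms.

Once $j$ and the sign of $c_j(h)$ are fixed, being settled is a conjunction of $O(D)$ linear inequalities in $h$. By Theorem 2.2(i), the sets of forms left unsettled by boxes have VC dimension $O(D^3\log D)$.

**Lemma 3.5.** *For every spanning set $S\subseteq H$ and every $x\in\mathbb R^\omega$, there is a box $\Gamma(S,x)$, with its basis in $S$, that settles all forms in $S$ and contains every point that is $3\delta$-close to $x$ on $S$.*

*Proof.* Apply Lemma 2.1 to the coefficient vectors of the forms $h\in S$, each divided by $h(x)$. This gives a basis $B\subseteq S$ with $|t_{h,i}(x)|\le2$ for all $h\in S$ and all $i$.

For each $h\in S$, choose an index $j=j(h)$ with $t_{h,j}(x)\ge1/D$, and use it to define $\rho_{h,i}=t_{h,i}/t_{h,j}$ as above. Then $|\rho_{h,i}(x)|\le2D$ and $\rho_h(x)=1/t_{h,j}(x)\ge1/2$. Let $\gamma=1/(32D)$, and let $r_{h,i}$ be an integer multiple of $\gamma$ within $\gamma$ of $\rho_{h,i}(x)$. Define
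$$I_{ij}=\Bigl\{\xi:\ \Bigl|\frac{c_i(h)}{c_j(h)}\,\xi-r_{h,i}\Bigr|\le2\gamma\ \text{ for all }h\in S\text{ with }j(h)=j\Bigr\}.$$
This set contains $b_i(x)/b_j(x)$. It is a closed interval with real endpoints or the whole line.

For $h\in S$, the interval $J_i$ lies in $[r_{h,i}-2\gamma,\,r_{h,i}+2\gamma]$. So it has length at most $1/(8D)$, and all its points are within $3\gamma$ of $\rho_{h,i}(x)$. Hence it lies in $[-3D,3D]$, and the midpoints sum to at least $1/2-3\gamma D\ge3/8$. The box therefore settles $h$.

Let $y$ be $3\delta$-close to $x$. By Lemma 3.1(ii), each $t_{h,i}$ changes by at most $\theta=36D\delta$ from $x$ to $y$. In particular, $t_{h,j}(y)\ge1/(2D)$ for $j=j(h)$. Thus
$$|\rho_{h,i}(y)-\rho_{h,i}(x)|\le\frac{\theta+|\rho_{h,i}(x)|\,\theta}{t_{h,j}(y)}\le6D^2\theta=216D^3\delta\le\gamma .$$
It follows that $|\rho_{h,i}(y)-r_{h,i}|\le2\gamma$ for all $h$ and $i$, which means that $y$ lies in the box. ∎

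We now describe one step of a query. Let $\Gamma$ be a box with basis $B$, and let $E\subseteq H$ have size $D^{O(1)}$. Put $F=B\cup E$ and $P=\lceil31D^2|F|/\delta\rceil$. Let $\Pi(x)$ be the matrix of the orthogonal projection of $\mathbb K^F$ onto $L_F(x)$. Its entries lie in $[-1,1]$.

Divide $[-1,1]$ and each bounded $I_{ij}$ into $P$ equal closed pieces. The *signature* of a point $x\in\Gamma$ records:

- for each bounded $I_{ij}$, the first piece that contains $b_i(x)/b_j(x)$;
- for each entry of $\Pi(x)$, the first piece of $[-1,1]$ that contains it.

The points of $\Gamma$ with one common signature form a *class*.

**Lemma 3.6.**

*(i) A signature can be computed in $D^{O(1)}$ time. There are $D^{O(\omega)}$ classes, and they can be listed with sample points in $D^{O(\omega)}$ time.*

*(ii) Suppose that $F\subseteq S\subseteq H$ and that $\Gamma$ settles all forms in $S\setminus F$. Then any two points in the same class are $\delta$-close on $S$.*

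*Proof.* Let $A$ be the $|F|\times D$ matrix whose row $h$ is $(c_1(h),\dots,c_D(h))\prod_{h'\in F\setminus\{h\}}h'(x)$. Its column space is $L_F(x)$, so $\Pi(x)=A(A^{\mathsf T}A)^{-1}A^{\mathsf T}$. The entries of $\Pi(x)$ are thus quotients of polynomials in $(x,\eta)$ of degree $D^{O(1)}$, with the common denominator $\det(A^{\mathsf T}A)>0$.

For a given $x$, we compute the numerators and the denominator as polynomials in $\eta$ in $D^{O(1)}$ time, using a division-free determinant algorithm [9]. The signature then takes $D^{O(1)}$ comparisons. Moreover, membership in $\Gamma$ and the signature are determined by the signs of $D^{O(1)}$ polynomials of degree $D^{O(1)}$ in the $\omega$ coordinates of $x$. These polynomials can be expanded in $D^{O(\omega)}$ time, and Theorem 2.1 proves (i).

For (ii), let $x$ and $y$ be in the same class, and take $u\in L_S(x)$ with $\|u\|=1$. Let $u_F$ be its restriction to $F$, and put $v_F=\Pi(y)u_F$. Since $\Pi(x)u_F=u_F$, we have $\|v_F-u_F\|\le2|F|/P\le\delta$. By (1), $v_F$ extends to a vector $v\in L_S(y)$.

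Let $h\in S\setminus F$. The interval $J_i$ has length at most $1/(8D)$, so the common signature gives
$$|\rho_{h,i}(x)-\rho_{h,i}(y)|\le\frac1{8DP},\qquad|\rho_h(x)-\rho_h(y)|\le\frac1{8P}.$$
By (2), $|t_{h,i}(y)|\le12D$ and
$$|t_{h,i}(x)-t_{h,i}(y)|\le\frac4{8DP}+\frac{16\cdot3D}{8P}\le\frac{7D}P .$$
Using (1) for both $u$ and $v$, we obtain
$$|u_h-v_h|\le\frac{7D^2}P+12D^2\cdot\frac{2|F|}P\le\delta .$$
Hence $\|u-v\|\le\delta$. The same argument applies with $x$ and $y$ exchanged. ∎

### 3.4 The data structure.

**Levels.** Let $\lambda=\lceil3D\log N\rceil\ge9$. Start with $R=H$. While $|R|>\lambda^2$, replace $R$ by the union of $B_0$ and a random sample of $\lceil|R|/\lambda\rceil$ forms from $R$. The new size is at most $3|R|/\lambda\le|R|/\sqrt\lambda$. End the sequence with $B_0$ and reverse it. This gives spanning sets
$$B_0=R_0\subseteq R_1\subseteq\dots\subseteq R_\kappa=H,\qquad\kappa=O\Bigl(1+\frac{\log N}{\log\lambda}\Bigr).$$
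With probability at least $1/2$, the following holds for all $j<\kappa$:

> (∗) Every box that settles all of $R_j$ leaves only $\lambda^{O(1)}$ forms of $R_{j+1}$ unsettled.

For $j=0$, this is because $|R_1|\le\lambda^2$. For $j>0$, Theorem 2.2(ii) with $\varphi=1/(2N)$ bounds the number of unsettled forms by $O(\lambda D^3\log D\log N)$.

For each $j$, we construct a family $\mathcal G_j$ of boxes that have their bases in $R_j$ and settle all of $R_j$. The family $\mathcal G_0$ has a single box. Its basis is $B_0$, its intervals $I_{ii}$ are $\{1\}$, and its other intervals are the whole line. This box contains all of $\mathbb R^\omega$.

**Searching between two levels.** We grow a tree from each box of $\mathcal G_j$. Every node holds a box $\Gamma$ with a basis $B\subseteq R_{j+1}$. Let $U$ be the set of forms of $R_{j+1}$ that $\Gamma$ does not settle.

If $|U|\le D$, the node is *terminal*, and we define its signatures using $E=U$. By Lemma 3.6(ii), any two points in one of its classes are $\delta$-close on $R_{j+1}$.

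Otherwise, let $E\subseteq U$ be a $(1/D)$-net for the unsettled sets of boxes. It has size $D^{O(1)}$. Put $S=(R_{j+1}\setminus U)\cup B\cup E$. For each class, with sample point $x$, create a child that holds $\Gamma(S,x)$. By Lemmas 3.5 and 3.6(ii), this box contains the whole class. The forms of $R_{j+1}$ that it leaves unsettled lie in $U\setminus E$, so there are at most $|U|/D$ of them.

By (∗), the tree has depth $O(\log\lambda/\log D)$. Each node has $D^{O(\omega)}$ classes, so the tree has $\lambda^{O(\omega)}$ nodes and classes in all.

**Merging.** Start with $\mathcal G_{j+1}=\emptyset$, and process the classes of the terminal nodes of all these trees one by one. If the current class lies in a box already in $\mathcal G_{j+1}$, link it to that box. Otherwise, let $x$ be its sample point, add $\Gamma(R_{j+1},x)$ to $\mathcal G_{j+1}$, and link the class to this new box, which contains it. We call $x$ a *center*.

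No two centers are $\delta$-close on $R_{j+1}$. Indeed, if a center $x'$ were $\delta$-close to an earlier center $x$, then every point in the class of $x'$ would be $3\delta$-close to $x$. By Lemma 3.5, that class would lie in $\Gamma(R_{j+1},x)$, and $x'$ would not have become a center. Lemma 3.4 now gives
$$|\mathcal G_{j+1}|\le N^\omega(D\log N)^{O(\omega)}.\tag{3}$$
This bound does not depend on $|\mathcal G_j|$, so the branching does not accumulate across levels.

**The last level.** A box of $\mathcal G_\kappa$ settles all of $H$. By (2), the signs of its basis at a point of the box determine all signs of $H$. The basis has $D^{O(\omega)}$ sign condition vectors in the box. We link each of them to the record for the corresponding sign condition vector of $\mathcal P$.

**Queries and space.** Each node stores its box, its set $E$, and a trie of its signatures. A query starts at the box of $\mathcal G_0$. It repeatedly computes its signature and follows the corresponding link, and it finishes by evaluating the signs of a basis at the last level. The current box always contains the query point.

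Each step takes $D^{O(1)}$ time. The number of steps is $O(\kappa\log\lambda/\log D)=O(\log N)$. By (3), the total space is
$$(\kappa+1)\cdot N^\omega(D\log N)^{O(\omega)}\cdot\lambda^{O(\omega)}=s^\omega(\omega\log s)^{O(\omega)}.$$

**Preprocessing.** Constructing $\Gamma(S,x)$ takes $ND^{O(1)}$ sign tests of polynomials of degree $D^{O(1)}$ at the sample point $x$. Its interval endpoints are obtained from the input coefficients and the rationals $r_{h,i}$ by arithmetic operations, so sample points need not be stored. To test whether a class lies in a box, we list the sign condition vectors of the polynomials that define the two sets, in $D^{O(\omega)}$ time. Even when every class is tested against every box, the total work is $N^{O(\omega)}$.

We draw each net $E$ at random, and redraw it if some child leaves more than $|U|/D$ forms unsettled. We restart the whole construction if a box of some $\mathcal G_j$ violates the bound in (∗). Both kinds of repetition cost a constant factor in expectation.

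**Theorem 3.1.** *Let $\mathcal P$ be a set of $s\ge4$ real polynomials of constant degree in $\omega$ variables. On the real RAM, one can construct in $(s\omega)^{O(\omega)}$ expected time a data structure of $s^\omega(\omega\log s)^{O(\omega)}$ size with one record for each realizable sign condition vector of $\mathcal P$. Given any $x\in\mathbb R^\omega$, it returns a pointer to the record for $x$ in $\omega^{O(1)}\log s$ worst-case time.*

The sign condition vectors are available during preprocessing, so any answer that depends only on them can be attached to the records.

## 4 Applications.

From now on, $\|\cdot\|$ is the Euclidean norm.

### 4.1 Range searching.

We use the predicates of [2, 14, 15], in a version that also covers edges of length zero. For a segment $pq$ and points $v$ and $v'$, put
$$f(\alpha)=\|p+\alpha(q-p)-v\|^2,\qquad g(\beta)=\|p+\beta(q-p)-v'\|^2 .$$
Let $\Phi(p,q,v,v',z)$ state that $f(\alpha)\le z$ and $g(\beta)\le z$ for some $0\le\alpha\le\beta\le1$.

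For curves $\sigma$ and $\tau$, take this predicate for every edge $pq$ of either curve and all vertices $v,v'$ of the other, where $v$ equals or precedes $v'$. Add the tests that the two first vertices, and the two last vertices, are within distance $\sqrt z$. These are instances of $\Phi$ with $p=q$ and $v=v'$. There are $O(km^2)$ predicates in all.

For $z\ge0$, their truth values determine in polynomial time whether $d_F(\sigma,\tau)\le\sqrt z$, and likewise for $\hat d_F$. To see this, recall that the free space in each cell of the diagram of Alt and Godau [6] is convex. Given free start and end points, a path can follow a sequence of cells exactly when the free intervals on the crossed boundaries are nonempty. A monotone path along a monotone sequence of cells must also pick nondecreasing points from each run of consecutive free intervals on one edge. This is possible exactly when it is possible for every two intervals of the run, which is what $\Phi$ tests.

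The predicate $\Phi$ depends only on $z$ and the coefficients of the quadratics $f$ and $g$. By quantifier elimination [8], it is determined by the signs of a fixed finite set of polynomials in these quantities, independent of $d$. The coefficients have degree at most two in the coordinates of $\sigma$.

Over all $\tau\in T$, we obtain a set $\mathcal P_T$ of $O(km^2n)$ polynomials of constant degree in the $dk+1$ variables $(\sigma,z)$. Apply Theorem 3.1 to $\mathcal P_T$, and attach to each record the list of curves in range. A query $(\sigma,r)$ is answered by locating $(\sigma,r^2)$.

**Theorem 4.1.** *Let $T$ be a set of $n$ curves in $\mathbb X_m^d$, and let $2\le k\le m$. On the real RAM, one can construct in $(dkmn)^{O(dk)}$ expected time a data structure of $(dkmn)^{O(dk)}$ size that, given $\sigma\in\mathbb X_k^d$ and $r\ge0$, reports the curves of $T$ within distance $r$ of $\sigma$ under $d_F$ or $\hat d_F$. The query time is $(dk)^{O(1)}\log(kmn)$ plus the output size.*

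### 4.2 Nearest neighbor and distance oracle.

We eliminate $z$ using the critical values of Alt and Godau [6]. A predicate $\Phi$ holds exactly when $z$ is at least its *threshold*
$$z^*=\min_{0\le\alpha\le\beta\le1}\max\{f(\alpha),g(\beta)\}.$$
Truth values change only at thresholds, so $d_F(\sigma,\tau)^2$ and $\hat d_F(\sigma,\tau)^2$ are both thresholds.

We claim that $z^*$ is the value of $f$ or $g$ at one of five arguments: $0$, $1$, the unconstrained minimizer of $f$, that of $g$, or the unique root of $f-g$. This is clear if $p=q$. Otherwise, let $\alpha_f$ and $\alpha_g$ minimize $f$ and $g$ over $[0,1]$. Each is among the first four arguments.

If $\alpha_f\le\alpha_g$, then $z^*=\max\{f(\alpha_f),g(\alpha_g)\}$. If $\alpha_f>\alpha_g$, move an optimal pair $(\alpha,\beta)$ straight toward $(\alpha_f,\alpha_g)$. By convexity, neither function increases, so some optimal pair has $\alpha=\beta$. At this argument, either the larger function attains its minimum over $[0,1]$, or $f=g$. The function $f-g$ is affine, and it is not constant because $\alpha_f\ne\alpha_g$. This proves the claim.

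We thus have $O(km^2n)$ *candidates* $a/b$, where $a$ and $b$ are polynomials of constant degree in $\sigma$. For every $\sigma$, each threshold is the value of a candidate with $b(\sigma)\ne0$. Collect the following polynomials:

- $a$ and $b$, for every candidate $a/b$;
- $ab'-a'b$, for every two candidates $a/b$ and $a'/b'$;
- $b^e\,\pi(\sigma,a/b)$, for every candidate $a/b$ and every $\pi\in\mathcal P_T$, where $e$ is a fixed even integer that bounds the degrees in $\mathcal P_T$.

These are $O(k^2m^4n^2)$ polynomials of constant degree in $dk$ variables. Their signs determine which candidates are defined and nonnegative, and how these candidates are ordered. For each such candidate $c$, the signs also determine the set $T_c$ of curves within distance $\sqrt{c(\sigma)}$ of $\sigma$.

The least such $c$ with $T_c\ne\emptyset$ is the squared nearest neighbor distance, and any curve in $T_c$ is a nearest neighbor. We apply Theorem 3.1 and attach this candidate and this curve to each record. A query evaluates the stored candidate and takes one square root.

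For $n=1$, this is a distance oracle. To support subcurves, we build one structure for each of the $O(m^2)$ choices of the edges that contain the two endpoints. The positions of the endpoints along these edges are two more variables. The vertices of the subcurve are affine in them, so all degrees remain constant and the construction applies with $\omega=dk+2$.

**Theorem 4.2.** *Let $2\le k\le m$. The following hold on the real RAM, under $d_F$ or $\hat d_F$.*

*(i) A set of $n$ curves in $\mathbb X_m^d$ can be stored in $(dkmn)^{O(dk)}$ space so that a nearest neighbor of any $\sigma\in\mathbb X_k^d$, and its distance, can be found in $(dk)^{O(1)}\log(kmn)$ time.*

*(ii) A curve $\tau\in\mathbb X_m^d$ can be stored in $(dkm)^{O(dk)}$ space so that the distance between any $\sigma\in\mathbb X_k^d$ and any subcurve of $\tau$ can be found in $(dk)^{O(1)}\log(km)$ time. The endpoints of the subcurve need not be vertices.*

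*In both cases, the expected preprocessing time obeys the same bound as the space.*

### 4.3 A lower bound for range searching.

In the pointer machine model, a data structure is a rooted directed graph of outdegree at most two, and each node is labeled with at most one input curve. A query explores the graph from the root and must visit a node labeled with each curve that it reports. Space is the number of nodes, and query time is the number of visited nodes. All other computation is free. The structure of Theorem 4.1 is navigated by pointers and fits this model.

We encode set intersection in a Fréchet query and then use the counting method of Chazelle [13]. Afshani and Nielsen [3] apply this method to random set intersection instances. Encoding independent choices in orthogonal planes is a device from parameterized complexity (e.g. [17]).

Fix $d,k\ge2$. Let $g=\lfloor d/2\rfloor$, $t=gk$, and $u=\lfloor(m-2k)/t\rfloor$, and assume that $u\ge2$.

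**Lemma 4.1.** *There are a radius $r$, a curve $\sigma_a\in\mathbb X_k^d$ for each $a\in[u]^t$, and a curve $\tau_A\in\mathbb X_m^d$ for each tuple $A=(A_1,\dots,A_t)$ of subsets of $[u]$, such that*
$$d_F(\sigma_a,\tau_A)\le r\iff\hat d_F(\sigma_a,\tau_A)\le r\iff a\in A_1\times\dots\times A_t .$$

*Proof.* Index the $t$ positions by pairs $(j,i)\in[k]\times[g]$. Choose distinct unit vectors $e_1,\dots,e_u\in\mathbb R^2$ whose first coordinates are at least $1/2$. Let $E_{i,b}\in\mathbb R^d$ have $e_b$ in coordinates $2i-1$ and $2i$, and zeros elsewhere. Define
$$r^2=g+1+2\max_{b\ne b'}\langle e_b,e_{b'}\rangle,\qquad o_j=\bigl((-1)^j5d^2,\ 2dj,\ 0,\dots,0\bigr).$$
Then $g\le r^2<g+3\le d^2$. The vertices of $\sigma_a$ are
$$w_j=o_j-(-1)^j\sum_{i=1}^gE_{i,a_{j,i}},\qquad j\in[k].$$

The curve $\tau_A$ consists of $k$ blocks joined in order. Block $j$ starts at $o_j$, visits $v_{j,i,b}=o_j+(-1)^jE_{i,b}$ for all $i\in[g]$ and $b\notin A_{j,i}$, and returns to $o_j$. This uses at most $2k+tu\le m$ vertices, and we subdivide edges to get exactly $m$. Observe that
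$$\|o_j-w_j\|^2=g,\qquad\|v_{j,i,b}-w_j\|^2=g+1+2\langle e_b,e_{a_{j,i}}\rangle .$$

Suppose that $a_{j,i}\in A_{j,i}$ for all $(j,i)$. Then block $j$ lies within distance $r$ of $w_j$. Match it to $w_j$, and match $o_jo_{j+1}$ linearly to $w_jw_{j+1}$. This shows that $\hat d_F\le d_F\le r$.

Suppose instead that $b=a_{j,i}\notin A_{j,i}$ for some $(j,i)$. The vertex $v=v_{j,i,b}$ of $\tau_A$ is at distance $\sqrt{g+3}>r$ from $w_j$. Let $w'$ be a neighbor of $w_j$ on $\sigma_a$. The vector $w'-w_j$ is the sum of $(-(-1)^j10d^2,0,\dots,0)$ and a vector of length at most $4d$. The first coordinate of $(-1)^j(v-w_j)$ is at least $1/2$, and $\|v-w_j\|\le d$. Hence
$$\langle v-w_j,\,w'-w_j\rangle\le-5d^2+4d^2<0 .$$
So $w_j$ is the point of $w_jw'$ nearest to $v$. On every edge not incident to $w_j$, the second coordinate differs from that of $v$ by at least $2d-2\ge d>r$. Thus $v$ is farther than $r$ from all of $\sigma_a$, and both distances exceed $r$. ∎

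Fix $\varepsilon\in(0,1)$, and let $n\ge m$ with $m$ sufficiently large. Put $p=n^{-\varepsilon/t}$ and $b=\lceil2t/\varepsilon\rceil$. Generate $n$ curves $\tau_A$ by placing each element of $[u]$ in each set independently with probability $p$. If two curves coincide, we distinguish them by the position of one subdividing vertex, for which it suffices to decrease $u$ by one. With probability tending to one, the input has the following two properties.

First, each of the $u^t\le n^t$ queries $(\sigma_a,r)$ reports at least $n^{1-\varepsilon}/2$ curves. The expected output size is $np^t=n^{1-\varepsilon}$, so this follows from the Chernoff bound and a union bound.

Second, any $b$ curves are reported together by at most $b^t$ of these queries. For $b$ fixed curves and one fixed position, the probability that their sets share $b+1$ elements is at most $(up^b)^{b+1}\le n^{-b-1}$. There are at most $tn^b$ choices of curves and position, so the failure probability is at most $t/n$.

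Take an input with both properties. Consider a data structure of $S$ nodes that answers every query in time $c(n^{1-\varepsilon}+K)$, where $K$ is the output size and $c$ is a constant. A query $(\sigma_a,r)$ visits at most $3cK$ nodes. The pointers by which they are first reached form a binary tree. Mark one node of this tree for each reported curve.

Let $h=\lceil6cb\rceil$. Repeatedly cut off a lowest subtree with at least $h$ nodes. This divides the tree into pieces of fewer than $2h$ nodes. For large $m$, the number of pieces is at most $3cK/h+1\le K/b$. Some piece therefore contains $b$ marked nodes. Charge the query to the root of this piece together with the $b$ curves of those marked nodes.

Fewer than $4^h$ nodes can be reached from a given node in fewer than $2h$ steps. So each node is charged together with at most $4^{hb}$ different sets of $b$ curves. By the second property, each such combination is charged at most $b^t$ times. Hence $u^t\le S\cdot4^{hb}b^t$, where $b$, $h$, and $t$ are constants.

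**Theorem 4.3.** *Fix $d,k\ge2$ and $\varepsilon\in(0,1)$. For all sufficiently large $m$ and all $n\ge m$, there are $n$ curves in $\mathbb X_m^d$ and a radius $r$ with the following property. Every pointer machine structure that answers range queries of radius $r$ for curves in $\mathbb X_k^d$ in $O(n^{1-\varepsilon}+K)$ time, where $K$ is the output size, has $\Omega(m^{k\lfloor d/2\rfloor})$ nodes. This holds for both $d_F$ and $\hat d_F$.*

For $n=m$, the bound is $\Omega((mn)^{dk/6})$. So the exponent in Theorem 4.1 is optimal in this model up to a constant factor.

## 5 Conclusion.

We have shown that a query time polynomial in the dimension can be achieved without the number of monomials entering the exponent of the space bound. For exact Fréchet range searching, nearest neighbor search, and distance oracles, this lowers the exponent to $O(dk)$. For range searching on a pointer machine with $d,k\ge2$, the optimal exponent is $\Theta(dk)$.

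Our lower bound relies on reporting many curves, and it does not apply to nearest neighbor search or distance oracles. Matching lower bounds for these two problems remain open. We have also made no attempt to optimize the polynomial in $d$ and $k$ in the query time.
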